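# Localized Adversarial Modeling: Additivity of Interpolative Divergences under Bounded Past–Future Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the monolithic discriminator of a GAN can be replaced by discriminators that each read a bounded number of variables. Suppose that, under both the target and the generator, the mutual information between the first $t$ variables and the rest is at most $M$ for every $t$. We prove that the global Lipschitz $(f,\Gamma)$-divergence equals, up to $O(\varepsilon)$ and with constant one, the largest balanced average of local divergences on families of $r$ variables. The size $r$ depends on $M$ and $\varepsilon$, but not on the number $n$ of variables. No factorization, mixing or regularity of conditional distributions is assumed. The same holds for Wasserstein distances and proximal optimal transport divergences. For the Wasserstein distance, the optimal size satisfies $\log\log r\asymp M/\varepsilon$, and it is polynomial in $1/\varepsilon$ for finite-state models. For Bayesian networks with moral graphs in a minor-closed class we obtain a dichotomy: bounded families suffice if the class has bounded pathwidth, and otherwise families of order $n^{1-2\varepsilon}$ are necessary.

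**Keywords:** generative adversarial networks, Bayesian networks, $(f,\Gamma)$-divergences, localized discriminators, junta theorems, pathwidth

## 1 Introduction

A generative adversarial network (GAN) fits a generated law $P$ to a target $Q$ by minimizing the discrepancy that a discriminator can detect. Lipschitz discriminators give the Wasserstein distance and the interpolative $(f,\Gamma)$-divergences of Dupuis and Mao (2022) and Birrell et al. (2022). When there are many variables, one would like to replace a single discriminator on the joint space by small discriminators on families of variables.

Birmpa and Hall (2026) proposed such a graph-informed GAN (GiGAN) for targets that are Bayesian networks. Their aim is that an *average* of local interpolative divergences should reproduce the global divergence, even when the generator does not factorize. They prove relations of the form

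$$
\inf_{P\in\mathcal M}\delta(Q,P)\le\inf_{P\in\mathcal M}\frac1n\sum_{i=1}^n\delta_i\big(Q_{i\cup\mathrm{Pa}(i)},P_{i\cup\mathrm{Pa}(i)}\big),
$$

with equality in an additive regime. The classes $\mathcal M$ in their theorems contain $Q$, so both infima vanish. This leaves open whether local discriminators can measure the global error of a particular generator.

We show that they can, under a single condition on each law:

$$
\mathbf{(M)}\qquad \mathrm{MI}(X_1,\dots,X_t\,;\,X_{t+1},\dots,X_n)\le M\quad\text{for all }t,
$$

where $\mathrm{MI}$ denotes mutual information. Condition (M) holds for discrete Bayesian networks of bounded pathwidth, for hidden Markov models, and for noisy recurrent generators. It allows dependence to persist over arbitrarily long distances.

Let $\mathfrak D^{(r)}$ be the largest average of local divergences over families of at most $r$ variables, where every variable must receive the same average weight. Our main result is

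$$
\mathfrak D^{(r)}(Q\|P)\;\le\;\mathfrak D(Q\|P)\;\le\;\mathfrak D^{(r)}(Q\|P)+O(\varepsilon),\qquad r=\exp\exp(CM/\varepsilon),
$$

for every pair satisfying (M) and every $n$. It follows from a stronger statement: every Lipschitz discriminator is close to discriminators that read $r$ variables and have the *same* Lipschitz constant. We also show that the double exponential is necessary, and that pathwidth decides which minor-closed classes of networks admit bounded families.

Section 2 reviews earlier work and Section 3 defines the objectives. Section 4 studies the conditional law of a block given its complement. The main results, Theorems 5.2, 5.3 and 5.4, appear in Section 5. Section 6 contains the lower bounds, and Section 7 discusses limitations.

## 2 Related work

One strand of work bounds a global discrepancy by a sum of local ones. Daskalakis and Pan (2017) and Ding, Daskalakis and Feizi (2021) do so when both laws factorize on the same graph. The Wasserstein bound of the latter for finite spaces has a constant proportional to the ratio of the diameter to the smallest distance, which is $n$ for the Hamming metric. Other local-to-global results assume a form of stability: Lipschitz kernels (Bartl and Eckstein, 2025), a transportation-cost inequality (Rouzé and Stilck França, 2021), or exponential decay of conditional mutual information (Kumar et al., 2026). These results show that small local errors imply a small global error. We recover the value of the global discrepancy, whether or not it is small, without a stability assumption.

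A second strand concerns sequences. For a fixed pair of stationary processes, block transport distances converge to the process distance (Gray, Neuhoff and Shields, 1975), but not uniformly over pairs. Sharan et al. (2018) use bounded past–future information to show that short windows suffice for next-step prediction. Short windows do not suffice for our problem, as Section 5 shows.

Theorem 5.2 belongs with the junta theorems of Friedgut (1998) and Austin (2016), which approximate functions on product spaces by functions of few coordinates. Here the measure is dependent, and the Lipschitz constraint must survive the approximation. Without that constraint, a small test can separate two laws without measuring how far apart they are.

The proofs borrow several ideas: information increments (Tao, 2006), common information and double Markovity (Gács and Körner, 1973; Csiszár and Körner, 2011), sequential coupling (Marton, 1996), randomly shifted grids (Arora, 1998), and Maurey's empirical method. The decomposition in Appendix A is in the spirit of the Blackwell–Cohn–Sonin theorem for inhomogeneous chains (Sonin, 2008).

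## 3 Variational learning with localized discriminators

Let $V=\{1,\dots,n\}$ and $\mathcal X=\prod_{i\in V}\mathcal X_i$, where each $(\mathcal X_i,d_i)$ is a compact metric space of diameter at most one. Finite alphabets carry the discrete metric. For weights $a\in[0,\infty)^V$, write $a(U)=\sum_{i\in U}a_i$ and

$$
d_a(x,y)=\sum_i a_i\,d_i(x_i,y_i),\qquad \Gamma_a=\{\gamma:\ |\gamma(x)-\gamma(y)|\le d_a(x,y)\ \text{for all }x,y\}.
$$

A member of $\Gamma_a$ reads only the variables in the support of $a$. The monolithic class is $\Gamma_u$, where $u=(1/n,\dots,1/n)$. Total variation $\mathrm{TV}$ takes values in $[0,1]$, and $C$ denotes an absolute constant that may change between statements.

### 3.1 $(f,\Gamma)$-divergences and integral probability metrics

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$ and $f(s)/s\to\infty$. Its conjugate $f^*$ is finite and nondecreasing, with $f^*(0)=0$ and $f^*(s)\ge s$. Fix $L>0$, and let $\kappa\ge1$ be the Lipschitz constant of $f^*$ on $[-L,L]$. Define

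$$
\mathfrak D_a(Q\|P)=\sup_{\gamma\in L\Gamma_a}H(\gamma),\qquad H(\gamma)=E_Q[\gamma]-E_P[f^*(\gamma)].
$$

Since $\Gamma_a$ is closed under adding constants, this is the $(f,L\Gamma_a)$-divergence. The Kullback–Leibler case is $f(s)=s\log s-s+1$. If $f=\infty$ away from $1$ and $L=1$, then $\kappa=1$ and $\mathfrak D_a$ is the Wasserstein distance $W_a$. We write $\mathfrak D=\mathfrak D_u$ and $W=W_u$.

### 3.2 Proximal optimal transport divergences

For continuous costs $c_i:\mathcal X_i^2\to[0,1]$, define

$$
\mathfrak D^c_a(Q\|P)=\sup\Big\{E_Q[\phi]-E_P[f^*(\psi)]:\ \phi,\psi\text{ continuous},\ \phi(x)-\psi(y)\le\sum_i a_ic_i(x_i,y_i)\Big\}.
$$

When $f$ is a multiple of the Kullback–Leibler function, this is the dual form of the divergence of Baptista et al. (2025). When $f=\infty$ away from $1$, it is the transport cost.

### 3.3 The local surrogate

**Definition 3.1.** An *$r$-design* is a random probability vector $a$ on $V$, taking finitely many values, with at most $r$ nonzero entries and with $E[a]=u$. The *local surrogate* is

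$$
\mathfrak D^{(r)}(Q\|P)=\sup_{r\text{-designs }a}E_a\big[\mathfrak D_a(Q\|P)\big].
$$

We define $W^{(r)}$ and $\mathfrak D^{c,(r)}$ in the same way.

Thus the adversary chooses the families as well as the discriminators. The surrogate depends only on the $r$-variable marginals of $P$ and $Q$.

We use two elementary operations.

- *Freezing* a set $U$ of coordinates at base points changes $\gamma\in\Gamma_a$ by at most $a(U)$, and lets us set $a=0$ on $U$.
- *Completing* applies to a random $a\ge0$ with $a(V)\le1$ and $E[a]\le u$. We add the mass $1-a(V)$ at an independent coordinate drawn proportionally to $u-E[a]$. This produces a design, adds at most one coordinate, and enlarges $\Gamma_a$.

## 4 Conditional laws of blocks

Let $X$ satisfy (M), and extend it to $\mathbb Z$ by constants. For an integer interval $J=(s,t]$, put

$$
m(J)=\mathrm{MI}(X_{\le s};X_{>t}),\qquad \mathcal O_J=\sigma(X_{J^c}),
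$$

and set $m(\mathbb Z)=0$. Then $0\le m\le M$, the value $m(J)$ does not increase as $J$ grows, and $m(J)=0$ unless $J\subset V$. The chain rule gives $\mathrm{MI}(AA';BB')\ge\mathrm{MI}(A;B)+\mathrm{MI}(A';B'\mid A,B)$. Hence, for intervals $J=(s,t]\subset I$,

$$
\mathrm{MI}(X_{\le s};X_{>t}\mid\mathcal O_I)\le m(J)-m(I).\tag{1}
$$

Fix an integer $B\ge3$ and $\zeta>0$. If $B$ divides $|J|$, the *margins* $J^-,J^+$ are the first and last $|J|/B$ coordinates of $J$, and the *core* $J^\circ$ is the remainder. We call $J$ *screened* if

$$
\ell(J):=m(J^-)+m(J^+)-2m(J)\le\zeta .
$$

For $J=(s,t]$, let $\Theta_J$, $\Theta_J^-$ and $\Theta_J^+$ be the conditional laws of $X_{J^\circ}$ given $\mathcal O_J$, given $X_{\le s}$, and given $X_{>t}$, respectively.

**Lemma 4.1.** *Let $J$ be screened.*

*(a) $E\,\mathrm{TV}(\Theta_J,\Theta_J^\pm)\le\sqrt{\zeta/2}$.*

*(b) If $J\subset I$ and $m(J)\le m(I)+\eta$, where $\eta\ge\zeta$, then $E\,\mathrm{TV}(\Theta_J,E[\Theta_J\mid\mathcal O_I])\le2\sqrt\eta$.*

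*Proof.* Write $J=(s,t]$ and $J^\circ=(s',t']$. By the chain rule,

$$
\mathrm{MI}(X_{J^\circ};X_{>t}\mid X_{\le s})\le\mathrm{MI}(X_{(s,t']};X_{>t}\mid X_{\le s})=m(J^+)-m(J)\le\zeta .
$$

Pinsker's inequality gives (a) for $\Theta_J^-$, and the other case is symmetric. For (b), the chain rule and (1) give

$$
\begin{aligned}
\mathrm{MI}(X_{J^\circ};X_{J^c}\mid\mathcal O_I)
&\le\mathrm{MI}(X_{\le s};X_{>s'}\mid\mathcal O_I)+\mathrm{MI}(X_{\le t'};X_{>t}\mid\mathcal O_I)\\
&\le m(J^-)+m(J^+)-2m(I)\le3\eta .
\end{aligned}
$$

Apply Pinsker's inequality again. ∎

The same calculation gives $\mathrm{MI}(X_{J^\circ};X_{J^c})\le2M$. All these conditional laws therefore have densities in a separable $L^1$ space, where we regard them as random elements.

By (a), the past and the future can each compute $\Theta_J$ approximately. Since they share little information, $\Theta_J$ has few likely values. The next lemma shows that one short list covers many nested scales at once.

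**Lemma 4.2.** *Let $J_1\supset\dots\supset J_l$ be screened, let $K>1$, and let $\delta>0$ satisfy $8l\sqrt\zeta\le\delta^2$. There is a list of at most $K$ tuples of laws such that, with probability at least $1-\delta-(M+1)/\log K$, some listed tuple $(\theta_j)$ satisfies $\max_j\mathrm{TV}(\Theta_{J_j},\theta_j)\le\delta$.*

*Proof.* Let $\Theta,\Theta^-,\Theta^+$ denote the three tuples, and let $\rho$ be the maximum of the componentwise total variation distances. By Lemma 4.1(a) and Markov's inequality, both $\rho(\Theta,\Theta^\pm)$ are at most $\delta/5$, except with probability $10l\sqrt{\zeta/2}/\delta\le\delta$.

For $t\in J_l$, the tuple $\Theta^-$ is a function of $X_{\le t}$ and $\Theta^+$ is a function of $X_{>t}$. Thus $\mathrm{MI}(\Theta^-;\Theta^+)\le M$.

Call $\theta$ *popular* if $\Pr(\rho(\Theta^-,\theta)\le2\delta/5)\ge1/K$. The event

$$
A=\{\rho(\Theta^-,\Theta^+)\le2\delta/5\text{ and }\Theta^+\text{ is not popular}\}
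$$

has probability at most $1/K$ under the product of the two marginals. Data processing gives $\Pr(A)\log K\le M+\log2$.

Take a maximal list of popular tuples at mutual distances greater than $4\delta/5$. Their balls of radius $2\delta/5$ are disjoint, so there are at most $K$ of them. Outside the two exceptional events, $\Theta^+$ is popular, and so $\Theta$ is within $\delta$ of the list. ∎

## 5 Additivity for GiGANs

Two examples on $\{0,1\}^n$ explain the form of the results.

First, the generator needs some restriction. Let $Q$ be uniform, and let $P$ be $r$-wise independent with uniform marginals and support of size $O_r(n^r)$. Then $W^{(r)}=0$, whereas $W\to1/2$ by Hoeffding's inequality.

Second, graph neighborhoods are not enough. Let $Q$ repeat one fair bit $n$ times, and let $P$ be the stationary chain that flips with probability $n^{-1/2}$ at each step. Both satisfy (M) with $M=\log2$. Their marginals on windows of fixed length differ by $O(n^{-1/2})$, but the discriminator $|n^{-1}\sum_i x_i-1/2|$ gives $W\ge1/2-o(1)$. The families must therefore adapt to the scales at which dependence occurs.

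### 5.1 Localizing a discriminator

The basic step applies when many groups of variables are nearly independent given a variable with few values. It discards most groups and increases the weights of the others.

**Lemma 5.1.** *Let $\gamma\in\Gamma_a$, and let $U_1,U_2,\dots$ be disjoint subsets of $V$ with union $U$. Let $\mathcal O$ be a $\sigma$-field that determines $X_t$ whenever $t\notin U$ and $a_t>0$. Let $\xi$ be $\mathcal O$-measurable with at most $K$ values. For each value $z$, let $\mu_i^z$ be a law on $\mathcal X_{U_i}$, and put*

$$
\Delta_i=\mathrm{TV}\big(\mathrm{Law}(X_{U_i}\mid\mathcal O,X_{U_1},\dots,X_{U_{i-1}}),\ \mu_i^\xi\big).
$$

*For each integer $b\ge1$ there is a finitely valued random pair $(a',\gamma')$, independent of $X$ and $\mathcal O$, with the following properties. We have $\gamma'\in\Gamma_{a'}$, $a'=a$ off $U$, $a'(U)=a(U)$ and $E[a']=a$. At most $2b$ of the sets $U_i$ have positive $a'$-weight, and the law of $a'$ does not depend on $\gamma$. For every $A\in\mathcal O$,*

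$$
E\big[\mathbf 1_A|\gamma(X)-\gamma'(X)|\big]\le\frac{3K\,a(U)}{\sqrt b}+2\sum_i a(U_i)\,E[\mathbf 1_A\Delta_i].
$$

*Proof.* Call $U_i$ *light* if $0<a(U_i)\le a(U)/b$. At most $b$ groups have larger weight. If no group is light, take $(a',\gamma')=(a,\gamma)$. Otherwise let $U_*$ be the union of the light groups.

Give each light group the pseudometric $\sum_{t\in U_i}a_td_t/a(U_i)$, and let $w_i(z,z')$ be the corresponding Wasserstein distance between $\mu_i^z$ and $\mu_i^{z'}$. Kantorovich duality provides $1$-Lipschitz functions $\psi_i^{zz'}$ with

$$
\int\psi_i^{zz'}d\mu_i^z=0,\qquad\int\psi_i^{zz'}d\mu_i^{z'}=w_i(z,z').
$$

In particular $|\psi_i^{zz'}|\le1$. Put $w(z,z')=\sum_{\text{light}}a(U_i)w_i(z,z')$. Let $F_z$ be obtained from $\gamma$ by integrating out the light groups against $\bigotimes_i\mu_i^z$. A product of optimal couplings shows that

$$
|F_z-F_{z'}|\le w(z,z').\tag{2}
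$$

Draw $b$ independent light indices $i_1,\dots,i_b$ with probabilities $a(U_i)/a(U_*)$. Each draw gives its group the weight $a(U_*)/b$, spread proportionally to $a$. This defines $a'$ on $U_*$, and we keep $a'=a$ elsewhere. Set

$$
\Psi^{zz'}=\frac{a(U_*)}b\sum_{j=1}^b\psi_{i_j}^{zz'},\qquad
\gamma'=\min_z\Big(F_z+\max_{z'}\Psi^{zz'}\Big).
$$

Then $\gamma'\in\Gamma_{a'}$, and $a'$ has the stated properties.

By successive maximal couplings, independent of the drawn indices, construct $\tilde X$ equal to $X$ off $U$ as follows. Given $\mathcal O$, the groups $\tilde X_{U_i}$ are independent with laws $\mu_i^\xi$, and

$$
\Pr(\tilde X_{U_i}\ne X_{U_i}\mid\mathcal O)=E[\Delta_i\mid\mathcal O].
$$

Since $E[a']=a$, replacing $X$ by $\tilde X$ in both $\gamma$ and $\gamma'$ costs at most the second term of the asserted bound.

Now condition on $\mathcal O$, with $\xi=y$. The mean of $\Psi^{zz'}(\tilde X)$, over $\tilde X$ and the indices, is at most $w(z,y)$, with equality when $z'=y$. If every $\Psi^{zz'}$ were replaced by its mean, (2) would give

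$$
\gamma'=\min_z\big(F_z+w(z,y)\big)=F_y .
$$

Conditioning further on $\tilde X$ shows that each $\Psi^{zz'}(\tilde X)$ has variance at most

$$
a(U)^2/b+\sum_{\text{light}}a(U_i)^2\le2a(U)^2/b .
$$

There are at most $K^2$ pairs, so $E|\gamma'(\tilde X)-F_y(\tilde X)|\le\sqrt2\,K\,a(U)/\sqrt b$. Finally, the Efron–Stein inequality over the light groups gives $E|\gamma(\tilde X)-F_y(\tilde X)|\le a(U)/\sqrt b$. ∎

We call a law *$k$-state* if it is a hidden Markov law with at most $k$ hidden states. That is, there is a possibly inhomogeneous $k$-state chain $Z$ such that, given $Z$, the $X_t$ are independent and the law of $X_t$ depends only on $t$ and $Z_t$.

**Theorem 5.2 (Localization).** *Let $R$ be a law on $\mathcal X$ and let $0<\varepsilon<1$. Suppose that either*

1. *$R$ satisfies (M) with $M\ge1$, and $r\ge\exp\exp(CM/\varepsilon)$; or*
2. *$R$ is $k$-state, and $r\ge(2k/\varepsilon)^{Ck}$.*

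*Then there is an $r$-design $a$ such that every $\gamma\in\Gamma_u$ admits functions $\gamma_a\in\Gamma_a$ with $E_aE_R|\gamma-\gamma_a|\le\varepsilon$.*

*Proof.* We prove case 1 here and case 2 in Appendix A. It suffices to obtain error $100\varepsilon$ for $\varepsilon\le1/100$. Let $X\sim R$, and set

$$
\log K=\frac{M+1}\varepsilon,\qquad \eta=\frac{\varepsilon^2}{4K^4},\qquad h=\Big\lfloor\frac M\eta\Big\rfloor+1,\qquad \delta=\frac\varepsilon h,
$$

$$
\zeta=\frac{\delta^4}{64h^2},\qquad B=\Big\lceil\frac{8h}\varepsilon\Big\rceil,\qquad \Lambda=\Big\lceil\frac{BM}{\zeta\varepsilon}\Big\rceil .
$$

Note that $\zeta\le\eta$, and that Lemma 4.2 applies whenever $l\le h$.

**Step 1: a hierarchy of depth at most $h$.** Choose independent uniform digits $\omega_i\in\{0,\dots,B-1\}$. The blocks of level $p$ are the intervals $(s,s+B^p]$ with $s\equiv\sum_{i<p}\omega_iB^i\pmod{B^p}$. Independently choose a uniform residue modulo $\Lambda$, and *mark* the levels $p\ge1$ in that class. The *parent* of a marked block or singleton is the smallest marked block strictly containing it.

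The *stage* of a block $J$ is $\lfloor m(J)/\eta\rfloor$. The *cells* are $\mathbb Z$, the singletons, and the marked blocks whose stage exceeds that of their parent. The cells containing a coordinate $t$ form a chain

$$
\mathbb Z=I_1\supset I_2\supset\dots\supset I_l\supset I_{l+1}=\{t\},\qquad l\le h .
$$

Let $J_j$ be the parent of $I_{j+1}$. It lies in $I_j$ and has the same stage, so

$$
m(J_j)\le m(I_j)+\eta.\tag{3}
$$

Call $t\in V$ *retained* if each of $I_2,\dots,I_l,J_1,\dots,J_l$ is screened and has $t$ in its core. We show that most coordinates are retained.

Consider screening first. The sums $S_p=\sum_{J\text{ of level }p}|J|\,m(J)$ are at most $nM$. By monotonicity of $m$,

$$
\sum_{J\text{ of level }p}|J|\,\ell(J)\le B\,(S_{p-1}-S_p).
$$

Summing over $p$, a uniform $t\in V$ lies on average in at most $BM/\zeta$ unscreened blocks. The probability that one of them is marked is at most $BM/(\zeta\Lambda)\le\varepsilon$.

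Now consider the margins. Fix $t$. For $1\le j<h$, let $p_j$ be the least $p\ge0$ with $m((t-B^p,t+B^p])<j\eta$, and put $p_0=0$. These numbers do not depend on the random choices.

A block of level $p<p_j$ containing $t$ lies in $(t-B^p,t+B^p]$, so it has $m\ge j\eta$. Except with probability $2h/B$, the point $t$ lies in the core of its block of level $p_j+1$ for every $j$. In that case, for $j\ge1$, every block of level greater than $p_j$ containing $t$ has $m<j\eta$. The stage can then reach $j$ between levels $p+\Lambda$ and $p$ only if $p\le p_j\le p+\Lambda$.

Hence all the blocks in the definition of retention have levels within $\Lambda$ of some $p_j$, where $p_0$ accounts for $J_l$. There are at most $3\Lambda h$ such levels. Each is marked and has $t$ in a margin with probability $2/(\Lambda B)$. The total failure probability due to margins is at most $8h/B\le\varepsilon$.

We fix the digits and the residue so that at most $2\varepsilon n$ coordinates are not retained.

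**Step 2: the accumulated dependence is small.** Fix a retained $t$. Write $\Theta_j=\Theta_{J_j}$, $\mathcal O_j=\mathcal O_{I_j}$ and

$$
e_j=E\big[\mathrm{TV}(\Theta_j,E[\Theta_j\mid\mathcal O_j])\,\big|\,\mathcal O_j\big].
$$

Lemma 4.1(b) and (3) give $E[e_j]\le2\sqrt\eta=\varepsilon/K^2$. This is too weak to sum over $h$ steps. Nevertheless, we claim that

$$
E\min\Big(1,\sum_{j=1}^le_j\Big)\le13\varepsilon.\tag{4}
$$

Lemma 4.2 gives a list of at most $K$ tuples, and an event $\Omega_0$ of probability at least $1-2\varepsilon$ on which $(\Theta_j)$ is within $\delta$ of a listed tuple. Call $j$ *exceptional* if, for some two listed tuples, it is the first index at which they differ by more than $2\delta$. Call the other indices *ordinary*. There are at most $K^2$ exceptional indices, so they contribute at most $\varepsilon$.

For ordinary $j$, take the first listed tuple that is within $\delta$ of $\Theta_i$ for every $i<j$, and let $g_j$ be its $j$th entry. If there is none, let $g_j$ be a fixed law. Since $I_j\subset J_i$ for $i<j$, the guess $g_j$ is $\mathcal O_j$-measurable. Convexity of total variation then gives

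$$
e_j\le2E[\mathrm{TV}(\Theta_j,g_j)\mid\mathcal O_j].
$$

On $\Omega_0$, the guessed tuple and the tuple approximating $(\Theta_i)$ agree within $2\delta$ before $j$. As $j$ is ordinary, they also agree within $2\delta$ at $j$. Thus $\mathrm{TV}(\Theta_j,g_j)\le3\delta$ on $\Omega_0$.

Let $\tau$ be the first ordinary index at which this last inequality fails. Then $\Pr(\tau<\infty)\le2\varepsilon$ and $\{\tau\ge j\}\in\mathcal O_j$. Therefore

$$
E\sum_{\text{ordinary }j\le\tau}e_j\le2E\sum_{\text{ordinary }j\le\tau}\mathrm{TV}(\Theta_j,g_j)\le6h\delta+2\Pr(\tau<\infty)\le10\varepsilon .
$$

Adding $\Pr(\tau<\infty)$ and the exceptional indices proves (4).

**Step 3: one cell.** From now on we consider only cells that contain a retained coordinate. The *subcells* of a nonsingleton cell $I$ are the maximal cells strictly inside it. The variable $e_j$ depends only on the cell $I_{j+1}$, and we denote it by $e(I_{j+1})$.

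Let $A_I$ be the event that the sum of $e(I')$, over the cells $I'\ne\mathbb Z$ containing $I$, is at most one. Then $A_I\in\mathcal O_I$, and these events decrease down the hierarchy.

Let $a$ be supported on retained coordinates, and let $\gamma\in\Gamma_a$. List the parents $J^{(1)},J^{(2)},\dots$ of the subcells of $I$ in order of nonincreasing length. Let $U_i$ consist of the retained coordinates in the subcells with parent $J^{(i)}$. Then $U_i$ lies in the core of $J^{(i)}$, and also in the core of $I$ if $I\ne\mathbb Z$.

For $i'<i$, the set $U_{i'}$ is disjoint from $J^{(i)}$. This is clear if the two parents are disjoint. Otherwise $J^{(i)}$ lies in a child of $J^{(i')}$ that has the same stage as $I$, and that child is not a subcell. Thus $\mathcal O_I$ and all earlier groups are determined by $\mathcal O_{J^{(i)}}$. The conditional law of $X_{U_i}$ in Lemma 5.1 is therefore a conditional expectation of a marginal of $\Theta_{J^{(i)}}$.

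If $I\ne\mathbb Z$, apply Lemma 4.2 to $I$ alone, with $K'=\exp((M+1)/\delta)$ in place of $K$. Let $\xi$ be the listed law nearest to $\Theta_I$, so that $E\,\mathrm{TV}(\Theta_I,\xi)\le3\delta$. Let $\mu_i^\xi$ be its marginal on $U_i$. If $I=\mathbb Z$, take $\xi$ constant and use the marginals of $R$. In both cases, for any subcell $I'$ with parent $J^{(i)}$,

$$
E[\mathbf 1_{A_I}\Delta_i]\le E[\mathbf 1_{A_I}e(I')]+3\delta .
$$

Apply Lemma 5.1 with $b=\lceil9K'^2/\delta^2\rceil$. It leaves positive weight on at most $2bB^\Lambda$ subcells. Its expected error on $A_I$ is at most

$$
\sum_{\text{subcells }I'}a(I')\big(7\delta+2E[\mathbf 1_{A_I}e(I')]\big).\tag{5}
$$

**Step 4: recursion.** A singleton needs no processing. We process any other cell $I$ as follows.

1. Apply Step 3.
2. Process its subcells of positive weight one after another, with fresh randomness.
3. Clip the resulting function to $[\gamma_0-a(I),\gamma_0+a(I)]$, where $\gamma_0$ is the input function $\gamma$ with $I$ frozen.

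The weights outside $I$ have not changed, so clipping preserves the new Lipschitz class. Since $\gamma$ lies in the clipping interval, clipping cannot increase the error. It also ensures that processing $I$ changes the function by at most $2a(I)$ everywhere.

For a subcell $I'$ of $I$, put

$$
\mathrm{cost}(I')=7\delta+2E[\mathbf 1_{A_I}e(I')]+2\Pr(A_I\setminus A_{I'}).
$$

By induction, the expected error on $A_I$ from processing $I$ is at most $\sum a(I')\,\mathrm{cost}(I')$, summed over all cells strictly inside $I$. Indeed, the first operation costs (5). For each subcell $I'$ we use the induction hypothesis on $A_{I'}$, and the pointwise bound on $A_I\setminus A_{I'}$. These bounds are linear in the weights, whose means are preserved and whose randomness is independent of $X$.

Along the chain of a retained coordinate, put $S=\sum_je_j$. Since $e_j\le1$, we have $\sum_j\mathbf 1_{A_{I_j}}e_j\le2\min(1,S)$. By (4), the costs along the chain sum to at most

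$$
7h\delta+4E\min(1,S)+2\Pr(S>1)\le85\varepsilon .
$$

Start from $\gamma\in\Gamma_u$, freeze the coordinates that are not retained, process $\mathbb Z$, and complete the weights to a design. The total error is at most $87\varepsilon$, and the law of the design does not depend on $\gamma$. Averaging the output function conditionally on the final weights $a$ gives $\gamma_a$.

The support has size at most $(2bB^\Lambda)^h+1$. Each of $h$, $B$, $\Lambda$ and $\log b$ is at most $\exp(CM/\varepsilon)$, which gives the stated bound on $r$. ∎

### 5.2 Pointwise and infimal additivity

**Theorem 5.3 (Additivity).** *Let $0<\varepsilon<1$. Suppose that $P$ and $Q$ both satisfy (M) with $M\ge1$ and $r\ge\exp\exp(CM/\varepsilon)$, or that both are $k$-state and $r\ge(2k/\varepsilon)^{Ck}$. Then*

$$
\mathfrak D^{(r)}(Q\|P)\le\mathfrak D(Q\|P)\le\mathfrak D^{(r)}(Q\|P)+\kappa L\varepsilon .
$$

*In particular, $W^{(r)}\le W\le W^{(r)}+\varepsilon$. One design gives the upper bound for all $f$ and $L$.*

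*Proof.* If $a$ is a design and $\gamma_a\in L\Gamma_a$, then $E_a\gamma_a\in L\Gamma_u$. Concavity of $H$ gives $E_aH(\gamma_a)\le H(E_a\gamma_a)\le\mathfrak D(Q\|P)$. This is the first inequality.

The mixture $R=(P+Q)/2$ satisfies (M) with bound $M+\log2$ in the first case, and is $2k$-state in the second. Apply Theorem 5.2 to $R$ with accuracy $\varepsilon/2$.

Let $\gamma\in L\Gamma_u$. The slopes of $f^*$ are at least one on $(0,\infty)$ and at most one on $(-\infty,0)$. If the range of $\gamma$ lies on one side of zero, shifting it toward zero therefore does not decrease $H$. So we may assume $|\gamma|\le L$. Clipping its approximants $\gamma_a\in L\Gamma_a$ to $[-L,L]$, we obtain

$$
H(\gamma)-E_aH(\gamma_a)\le E_a\big(E_Q|\gamma-\gamma_a|+\kappa E_P|\gamma-\gamma_a|\big)\le2\kappa E_aE_R|\gamma-\gamma_a|\le\kappa L\varepsilon .
$$

Take the supremum over $\gamma$. ∎

**Theorem 5.4 (Transport costs).** *Under the same hypotheses, with $\kappa$ computed for $L=2$,*

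$$
\mathfrak D^{c,(r)}(Q\|P)\le\mathfrak D^c_u(Q\|P)\le\mathfrak D^{c,(r)}(Q\|P)+2\kappa\varepsilon .
$$

*Proof.* Replace $\mathcal X_i$ by two disjoint copies, and write $y'$ for the second copy of $y$. Put $\bar d_i(x,y')=(1+c_i(x,y))/2$. On the first copy put

$$
\bar d_i(x,\tilde x)=\tfrac12\max\Big\{d_i(x,\tilde x),\ \sup_y|c_i(x,y)-c_i(\tilde x,y)|\Big\},
$$

and define $\bar d_i$ symmetrically on the second. This is a compact metric space of diameter at most one. Place $Q$ on the first copies and $P$ on the second.

Let $a$ be a probability vector. A function $\gamma$ that is $2$-Lipschitz for $\bar d_a$ gives the feasible pair $\phi(x)=\gamma(x)-1$, $\psi(y)=\gamma(y')$. Conversely, a feasible pair gives the $2$-Lipschitz function

$$
\gamma(z)=\min_y\{\psi(y)+2\bar d_a(z,y')\},
$$

which satisfies $\gamma(x)\ge\phi(x)+1$ and $\gamma(y')\le\psi(y)$. Hence $\mathfrak D_a^c$ equals the divergence $\mathfrak D_a$ on the doubled space, with $L=2$, minus one. Apply Theorem 5.3. ∎

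Because these bounds are pointwise, they give infimal additivity for generator classes that need not contain the target.

**Corollary 5.5.** *Let $\mathcal M$ be a class such that every pair $(Q,P)$ with $P\in\mathcal M$ satisfies the hypotheses of Theorem 5.3. Then*

$$
0\le\inf_{P\in\mathcal M}\mathfrak D(Q\|P)-\inf_{P\in\mathcal M}\mathfrak D^{(r)}(Q\|P)\le\kappa L\varepsilon .
$$

*Suppose also that all $\mathcal X_i$ equal one space $\mathcal Y$. If $Q_N$ is the empirical law of $N\ge C_{\mathcal Y,r,\varepsilon}\log(2n)$ independent samples from $Q$, then*

$$
E\sup_{P\in\mathcal M}\big|\mathfrak D(Q\|P)-\mathfrak D^{(r)}(Q_N\|P)\big|\le2\kappa L\varepsilon .
$$

*Proof.* The first claim is immediate. Replacing $Q$ by $Q_N$ changes $\mathfrak D_a$ by at most $L$ times the Wasserstein distance between their marginals on the support of $a$, taken in the maximum metric. For a fixed family, the mean of this distance tends to zero uniformly in $Q$, because $\mathcal Y^r$ is totally bounded. One sample changes the distance by at most $1/N$. McDiarmid's inequality, applied to at most $n^r$ families, bounds the expected maximum by $o_N(1)+\sqrt{r\log(2n)/N}$. ∎

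### 5.3 Examples of laws satisfying condition (M)

**Finite-state laws.** A $k$-state law satisfies (M) with $M=\log k$. Its emissions may be continuous or singular.

**Bayesian networks of bounded pathwidth.** A graph of pathwidth $w$ has an ordering in which, for every $t$, the set $\partial_t$ of vertices at most $t$ with a neighbor beyond $t$ has at most $w$ elements (Kinnersley, 1992). Order the moral graph of a network on $q$ symbols in this way. By the global Markov property, $Z_t=(X_t,X_{\partial_t})$ is a Markov chain. The network is therefore $q^{w+1}$-state, whatever its conditional probability tables.

**Noisy recurrent generators.** Let $Z_t=g_t(Z_{t-1})+\sigma N_t$, where $g_t$ is any measurable map into $[-1,1]^p$ and the $N_t$ are independent standard Gaussian vectors. Let $X_t$ be a function of $Z_t$ and fresh noise. The Gaussian capacity bound gives (M) with $M=\frac p2\log(1+\sigma^{-2})$. The output need not factorize on any sparse graph.

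## 6 The limits of additivity

All our lower bounds come from one construction, which hides a parity at a random scale.

Take the complete $D$-ary tree with leaves at depth $h$, where $D\ge2$. The root is *free*. A free vertex at depth $j$ *fires* with probability $1/(h-j)$. If it does not fire, it receives the label $*$ and its children are free.

A vertex that fires draws $y\in\{0,1\}^D$, uniformly among vectors of even parity under $P$ and of odd parity under $Q$. It receives the label $(0,y_1)$, and the whole subtree of its $i$th child receives the label $(i,y_i)$. Each internal vertex fires with probability $1/h$, and each path from the root to a leaf contains exactly one firing.

**Lemma 6.1.**

*(a) The laws of the leaf labels, read from left to right, are $4h$-state. They satisfy*

$$
W\ge\frac1D,\qquad W^{(r)}\le\frac{\log_Dr}{Dh}.
$$

*(b) For $D=2$, the laws of all the labels are Bayesian networks on the tree with seven symbols. They satisfy*

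$$
W\ge\frac{h-1}{2h},\qquad W^{(r)}\le\frac{\log_2r+2}{2h}.
$$

*Proof.* In (a), the hidden state at a leaf records the depth of its firing ancestor, the current bit $y_i$, and the parity of $y_1+\dots+y_i$. These states form a Markov chain. In (b), the label of a firing vertex determines the labels of both children, so the laws factorize on the tree.

Let $x$ and $x'$ be possible configurations under $P$ and $Q$, and suppose that $v$ fires in $x$. On every level below $v$ in its subtree, the configurations differ on at least a fraction $1/D$ of the vertices. There are three cases.

- If $v$ fires in $x'$, the two bit vectors differ in some position.
- If a proper ancestor of $v$ fires in $x'$, then $x'$ is constant below $v$ and agrees with $x$ on at most one child's subtree.
- Otherwise, that level of $x'$ consists of free vertices and of sets lying below firings inside the children's subtrees. On each such set the first label component is equidistributed in $x'$ and constant in $x$. So at most a fraction $1/D$ agrees.

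A vertex at depth $j$ lies strictly below a firing with probability $j/h$, and the mean depth in the binary tree is at least $h-1$. This proves both lower bounds on $W$.

Now fix a probability vector $a$ with at most $r$ nonzero entries. Let $\beta_v$ be the smallest $a$-weight among the subtrees of the children of $v$. Couple $P$ and $Q$ by using the same firings and flipping the bit of the lightest child. This gives $W_a\le h^{-1}\sum_v\beta_v$ in (a). In (b), the labels of the firing vertices add at most $1/h$.

Draw a vertex from $a$ and reveal its path from the root. Given that the path reaches $v$, the law of the next step dominates a multiple of the uniform law on the $D$ children. The unconditional mass of that uniform part is $D\beta_v$. The chain rule and concavity of entropy give

$$
\log r\ge\mathrm{Ent}(a)\ge D\log D\sum_v\beta_v .
$$

This bounds every $W_a$, and hence $W^{(r)}$. ∎

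### 6.1 The optimal family size

Let $r_{\rm info}(M,\varepsilon)$ be the least $r$ such that $W\le W^{(r)}+\varepsilon$ for all $n$, all coordinate spaces, and all pairs satisfying (M). Define $r_{\rm state}(k,\varepsilon)$ in the same way for $k$-state pairs.

**Theorem 6.2.** *For $M\ge1$, $k\ge4$ and $0<\varepsilon\le1/100$,*

$$
\frac M{25\varepsilon}\le\log\log r_{\rm info}(M,\varepsilon)\le\frac{CM}\varepsilon,
\qquad
\Big\lfloor\frac1{2\varepsilon}\Big\rfloor^{\lfloor k/4\rfloor/2}\le r_{\rm state}(k,\varepsilon)\le\Big(\frac{2k}\varepsilon\Big)^{Ck}.
$$

*In particular, $\log r_{\rm state}\asymp k\log(1/\varepsilon)$ when also $\varepsilon\le1/k$.*

*Proof.* The upper bounds are Theorem 5.3. For the finite-state lower bound, take $h=\lfloor k/4\rfloor$ and $D=\lfloor1/(2\varepsilon)\rfloor$ in Lemma 6.1(a). Then $W-W^{(r)}\le\varepsilon$ forces $\log_Dr\ge h/2$.

For the information bound, take $D=2$. Use the leaf laws with probability $4\varepsilon$, and a common constant configuration otherwise. This multiplies every $W_a$ by $4\varepsilon$, so accuracy $\varepsilon$ again forces $\log_2r\ge h/2$.

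The mutual information across any cut is at most $\log2+4\varepsilon\log(4h)$. We may therefore take $h=\lfloor e^s/4\rfloor$, where $s=(M-\log2)/(4\varepsilon)\ge0.075M/\varepsilon$. It follows that $\log\log r\ge s-3\ge M/(25\varepsilon)$. ∎

### 6.2 A dichotomy for Bayesian networks

Fix a minor-closed class $\mathcal C$ of graphs and an alphabet of size $q\ge7$. Consider pairs of Bayesian networks on a common directed acyclic graph with at most $n$ vertices and moral graph in $\mathcal C$. Let $r_{\mathcal C}(n,\varepsilon)$ be the least $r$ such that $W\le W^{(r)}+\varepsilon$ for all these pairs.

**Theorem 6.3.** *Let $0<\varepsilon<1/2$.*

1. *If $\mathcal C$ has bounded pathwidth, then $r_{\mathcal C}(n,\varepsilon)\le(1/\varepsilon)^{C'}$ for all $n$, where $C'$ depends only on $\mathcal C$ and $q$.*
2. *Otherwise, $r_{\mathcal C}(n,\varepsilon)\ge n^{1-2\varepsilon}/32$ for all $n\ge3$.*

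*Proof.* The first claim follows from Section 5.3 and the finite-state case of Theorem 5.3.

Robertson and Seymour (1983) proved that graphs excluding a fixed forest as a minor have bounded pathwidth. In the second case, $\mathcal C$ therefore contains every tree. A tree directed away from its root is its own moral graph. Apply Lemma 6.1(b) with the largest $h$ such that $2^{h+1}-1\le n$. It gives $\log_2r\ge(1-2\varepsilon)h-3$, and $2^h\ge n/4$. ∎

**Remark 6.4.** Interpolation does not remove the obstruction. For the Kullback–Leibler function with $L=1$, use $e^s-1\le s+s^2$ on $[-1,1]$ and test with a centered Kantorovich potential multiplied by $W/2$. This gives $\mathfrak D\ge W^2/4$, while $\mathfrak D^{(r)}\le W^{(r)}$. On the trees above, the global divergence stays bounded away from zero, but the surrogate tends to zero whenever $r=n^{o(1)}$.

## 7 Discussion

An average of local divergences reproduces the global divergence, with constant one, as soon as both laws carry bounded information across every cut of a common ordering. Factorization of the generator is unnecessary. The graph supplies the ordering and the information bound. Within minor-closed classes, bounded pathwidth is exactly what is needed, and even binary trees can require discriminators of nearly linear size.

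The result has limits. The families depend on both laws and can contain distant variables. Their worst-case size under (M) is very large, and Theorem 6.2 shows that this cannot be avoided. Deterministic dependence between continuous variables can make $M$ infinite. Our assumption on $f$ excludes the Jensen–Shannon divergence. Finally, the theorems compare objectives and do not address the convergence of gradient training. Learning the design together with the discriminators is a natural next problem.

## Appendix A. Supporting material: the finite-state bound

We prove case 2 of Theorem 5.2. Let $Z$ be the hidden chain, with $Z_0$ constant. Set

$$
\theta=\frac\varepsilon{6k},\qquad\eta=\frac{\theta^2}k,\qquad g=\lceil\eta^{-2}\rceil+1,\qquad N=\lceil1/\theta\rceil,\qquad b=\lceil9k^4/\theta^2\rceil .
$$

For $s<t$, let $T_{st}:L^2(Z_t)\to L^2(Z_s)$ be conditional expectation. These operators are contractions, and $T_{st}=T_{sv}T_{vt}$ for $s<v<t$. Let $\Pi_j(s,t)$ be the product of the $j$ largest singular values of $T_{st}$. It is the norm of the $j$th exterior power, so it is submultiplicative.

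Call $(s,t]$ *$j$-rigid* if $\Pi_j(s,t)\ge1-\eta$. Every interval is $1$-rigid and none is $(k+1)$-rigid. Subintervals of a $j$-rigid interval are $j$-rigid.

**Splitting an interval.** Let $I=(s,t]$ be $j$-rigid, and let $\gamma\in\Gamma_a$. From left to right, cut $I$ into shortest possible pieces that are not $(j+1)$-rigid, with a possible remainder as the last piece. Every piece consists of its last coordinate and an interval that is empty or $(j+1)$-rigid.

Collect the pieces into consecutive bundles of $g$, the last possibly shorter. Among the residue classes of bundle indices modulo $N$, choose one of weight at most $\theta a(I)$, and freeze its coordinates. The remaining coordinates form runs $U_1,U_2,\dots$, each with at most $Ng$ pieces. Two consecutive runs are separated by a gap $(v,v']$ made of $g$ pieces that are not $(j+1)$-rigid.

**Dependence across a gap.** We have $\Pi_{j+1}(v,v')\le(1-\eta)^g$ and $\Pi_j(v,v')\ge1-\eta$. The square of the $(j+1)$st singular value of $T_{vv'}$ is therefore at most $(1-\eta)^{2(g-1)}\le\eta$. In the Hilbert–Schmidt norm,

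$$
\|T_{vv'}\|^2\le j+k\eta,\qquad\|T_{sv'}\|^2\ge j(1-\eta)^2\ge j-2k\eta .
$$

By orthogonality of conditional expectations,

$$
\sum_z\frac{E\big(\Pr(Z_{v'}=z\mid Z_v)-\Pr(Z_{v'}=z\mid Z_s)\big)^2}{\Pr(Z_{v'}=z)}=\|T_{vv'}\|^2-\|T_{sv'}\|^2\le3\theta^2,
$$

where the sum runs over states of positive probability. The Cauchy–Schwarz inequality gives

$$
E\,\mathrm{TV}\big(\mathrm{Law}(Z_{v'}\mid Z_v),\mathrm{Law}(Z_{v'}\mid Z_s)\big)\le\theta .
$$

By the Markov property, the same bound holds with $(X_{U_i},Z_t)$ in place of $Z_{v'}$, where $U_i$ is the run after the gap. Conditioning two laws on one of their coordinates at most doubles their total variation distance on average. Hence

$$
E\,\mathrm{TV}\big(\mathrm{Law}(X_{U_i}\mid Z_v,Z_t),\mathrm{Law}(X_{U_i}\mid Z_s,Z_t)\big)\le2\theta.\tag{6}
$$

**Recursion.** Apply Lemma 5.1 with $\xi=(Z_s,Z_t)$, $K=k^2$, $\mathcal O=\sigma(\xi,X_{I^c})$ and $\mu_i^\xi=\mathrm{Law}(X_{U_i}\mid\xi)$. The Markov property gives $\Delta_1=0$. For a later run, the law of $X_{U_i}$ given $\mathcal O$, the earlier runs and $Z_v$ is $\mathrm{Law}(X_{U_i}\mid Z_v,Z_t)$. So (6) and convexity give $E\Delta_i\le2\theta$.

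Including the freezing, the error is at most $6\theta a(I)$. The remaining weight in $I$ lies on at most $4bNg$ disjoint sets, each a singleton or a $(j+1)$-rigid interval. Repeat the procedure on these intervals.

Starting from the $1$-rigid interval $(0,n]$, the recursion ends after at most $k$ rounds. Neither the total weight nor the mean weight of any coordinate increases, so the total error is at most $6k\theta=\varepsilon$. The choices of weights do not depend on $\gamma$. After completion, the design has support at most $(4bNg)^k+1\le(2k/\varepsilon)^{Ck}$. ∎
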